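# Sharp Bounds on the Local Cost of Solving Coupled Nonlinear Systems with a Given Solver

Claude

*Autonomous unpublished manuscript*

**Abstract :**

Let $S(u,t)$ be one step of a solver for $G(u,t)=0$ with $t\in R^m$ fixed. We determine how many calls of $S$ are needed, near a regular solution, to solve $G=0$ together with $m$ further equations $N(u,t)=0$. Assume that $I-S_u$ satisfies a Kreiss resolvent condition outside a continuum $\Omega$, symmetric about the real axis, whose complement is connected and contains the origin. Let $\gamma\le1$ be the value of its Green's function at the origin, and let $\tau\ge7$ bound the product of $\mathrm{dist}(0,\Omega)$ and the norm of the inverse Jacobian. For affine systems of unrestricted dimension, the best deterministic method needs
$$\frac{\log(1/\epsilon)+m\log\tau}{\gamma}$$
calls in the worst case to reduce the residual by a factor $\epsilon$. For a fixed Kreiss constant, the relative error of this formula tends to zero as the numerator becomes large compared with $m$. Finite difference Newton–GMRES attains this count for smooth nonlinear systems when started close enough to the solution.

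Related upper bounds hold with unstable modes and at turning points. In particular, GMRES solves any real linear system with condition number $\kappa$, whose symmetric part has at most $p$ negative eigenvalues, in $O(\kappa(p+\log(1/\epsilon)))$ steps. For $p\ge1$ this order is optimal among deterministic methods that use only products with the matrix.

**Keywords :** Coupled nonlinear systems, bordered matrices, GMRES, lower bounds, continuation methods.

## 1. Introduction

Consider the equations
$$G(u,t)=0,\qquad N(u,t)=0,$$
where $u$ and $G$ have $n$ components and $t$ and $N$ have $m$ components. Suppose that $G$ is accessible only through an iteration $u\leftarrow S(u,t)$, whose fixed points solve the first equation for the given $t$. With $z=(u,t)$, the problem becomes
$$F(z)\equiv\begin{pmatrix}u-S(u,t)\\ N(u,t)\end{pmatrix}=0 .$$
We work near a solution $z^*$ at which
$$J=\begin{pmatrix}I-S_u&-S_t\\ N_u&N_t\end{pmatrix}$$
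is nonsingular. A *call* is one evaluation of $F$, and we measure cost by the number of calls. Since $n$ may be very large, we seek bounds that do not involve $n$.

This setting is due to Chan [6], who wanted to attach continuation conditions or constraints to an existing solver while keeping its efficiency. His approximate Newton method imitates block elimination [14] and makes $m+1$ calls per iteration. It converges locally if $S$ contracts strongly enough. Artlich and Mackens [1] developed this approach further, and Shroff and Keller [22] treated solvers with a few unstable modes. These papers analyze particular methods. They leave open how much the extra equations *must* cost.

For $m=0$ the picture is classical. If $I-S_u$ is controlled by a set $\Omega$ in the complex plane, the Green's function of $\Omega$ gives the rate of polynomial methods [2, 23]. Lower bounds for arbitrary deterministic methods were obtained by Nemirovsky [18]. A border, however, can destroy symmetry and definiteness, and even a single row and column can move many eigenvalues out of $\Omega$.

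Several upper bounds for GMRES under low rank perturbations are known. Kelley, Kevrekidis and Qiao [16] and Carr, de Sturler and Embree [5] treat the identity plus a matrix of low rank plus a matrix of small norm. Blechta [3], building on Moret [17], shows that a guaranteed reduction in each single step survives such a perturbation after a delay. This gives a bound of the same shape as ours when $\|S_u\|_2<1$. It does not capture rates that are reached only over many steps, such as the conjugate gradient rate. Hyvönen and Nevanlinna [13, 19] obtain bounds from the growth of the resolvent on discs, with constants involving the size of the perturbation. We know of no lower bound for general methods that matches these results in its dependence on $m$.

In Section 2 we state the algorithm and the resolvent condition on $S$. In Section 3 we prove an upper bound for a general continuum $\Omega$, in which the norm of the border does not appear. In Section 4 we prove a matching lower bound for all deterministic methods. Together they give the main result, Theorem 4.2: under the assumptions in the abstract, with Kreiss constant $K$, $m\ge1$ and $\epsilon\le1/2$, the optimal number of calls $Q^*$ satisfies
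$$L-4m\ \le\ \gamma Q^*\ \le\ L+c\,m\log\big(K(2+L/m)\big),\qquad L=\log\frac1\epsilon+m\log\tau .$$
Thus the coupled system costs one solve for $G$ to accuracy $\epsilon$ plus $m$ solves to accuracy $1/\tau$. In the worst case, no interleaving of these solves lowers the leading term.

In Section 5 we let $\Omega$ touch the origin, as it may at a turning point. One consequence is a GMRES bound for an arbitrary nonsingular real matrix, in terms of only its condition number and the inertia of its symmetric part. The bound of Elman [11] requires that part to be definite, and its extension in [12] changes the inner product. Section 6 contains concluding remarks.

Throughout, norms are Euclidean, logarithms are natural, and $c$ denotes a positive absolute constant that may change from line to line.

## 2. Algorithm

The upper bounds are attained by a standard method. It is an inexact Newton method [8] whose linear systems are solved by GMRES [21] with finite differences [4, 7].

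**Algorithm NG** (*Newton–GMRES*) : Given $z_0$ and $0<\epsilon<1$, repeat for $i=0,1,\dots$

1. Compute $f_i=\|F(z_i)\|$. Stop if $f_i\le\epsilon f_0$.
2. Set $\eta_i=\max\big(\sqrt{f_i},\ \epsilon f_0/(2f_i)\big)$.
3. Apply GMRES to $F_z(z_i)s=-F(z_i)$, starting from $s=0$. Replace the product with the $j$-th Arnoldi vector $v_j$ by
$$\frac{F(z_i+h_jv_j)-F(z_i)}{h_j},\qquad h_j=f_i/j .$$
Stop GMRES when its computed residual is at most $\eta_if_i$.
4. Set $z_{i+1}=z_i+s$.

Each GMRES step takes one call. By a *residual polynomial* we mean a polynomial $q$ with $q(0)=1$. If $q$ has degree at most $k$, then $k$ steps of GMRES for $J$ leave a relative residual of at most $\|q(J)\|$. For real $J$ this remains true for complex $q$, since we may take the real parts of its coefficients.

We now state the hypothesis on the solver. Let $\Omega\subset\mathbb C$ be compact and connected, with more than one point and with connected complement. Let $\Phi$ map the complement conformally onto the exterior of the unit disc, with $\Phi(\infty)=\infty$. Put
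$$g(\lambda)=\log|\Phi(\lambda)|,\qquad \delta(\lambda)=\mathrm{dist}(\lambda,\Omega).$$

**Condition R.** The leading $n\times n$ block of $J$ equals $A+E$, where $\mathrm{rank}\,E\le p$ and
$$\|(\lambda I-A)^{-1}\|\le K/\delta(\lambda)\qquad\text{for all }\lambda\notin\Omega .$$

Necessarily $K\ge1$. We allow $m=0$, and we write $r=m+p$. When $0\notin\Omega$ we put
$$d=\delta(0),\qquad\gamma=g(0),$$
and normalize $\Phi(0)=e^\gamma$. We assume $\gamma\le1$, which can always be arranged by enlarging $\Omega$ to a sublevel set of $g$.

Condition R covers the usual situations.

* If $\|S_u^j\|\le K\rho^j$ for all $j\ge0$, with $1/e\le\rho<1$, the Neumann series gives it with $p=0$ and $\Omega=\{|\lambda-1|\le\rho\}$. Then $\gamma=\log(1/\rho)$ and $d=1-\rho$. Such $K$ and $\rho$ exist whenever $S_u$ has spectral radius less than 1.
* If at most $p$ singular values of $S_u$ exceed $\rho$, it holds for the same disc with $K=1$.
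* If $\Omega$ contains the numerical range of $A$, or if $A$ is normal with spectrum in $\Omega$, it holds with $K=1$.

The algorithm is not given $\Omega$, $K$ or $E$.

## 3. Convergence

To construct a residual polynomial, we multiply the resolvent of $J$ by a determinant that cancels all its poles outside $\Omega$. The idea of cancelling poles with a scalar function comes from Nevanlinna's work [13, 19]. Here the determinant is formed from $J^{-1}$ and is damped by a weight concentrated near the origin. As a result, neither $\|J\|$ nor $1/\gamma$ enters the constant. We need two lemmas.

**Lemma 3.1.** *If $\mathrm{rank}\,W\le r$, then $\|\mathrm{adj}(I-W)\|\le2^r(1+\|W\|)^r$.*

*Proof.* Since $W$ has at most $r$ nonzero eigenvalues, $\det(I-sW)=\sum_{i\le r}c_is^i$ with $|c_i|\le\binom ri\|W\|^i$. Every minor of $I-sW$ has degree at most $r$ in $s$. For small $s$ we have $\mathrm{adj}(I-sW)=\det(I-sW)\sum_js^jW^j$. Hence
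$$\mathrm{adj}(I-W)=\sum_{i+j\le r}c_iW^j ,$$
whose norm is at most $2^r\sum_{l\le r}\|W\|^l$. ∎

Suppose that $0\notin\Omega$, and fix $0<\theta\le1/2$. Let $\Gamma$ be the Jordan curve
$$\lambda=\Phi^{-1}(e^{\theta\gamma+i\varphi}),\qquad|\varphi|\le\pi .$$
It encloses $\Omega$ but not the origin. Define
$$a=\max(\gamma,|\varphi|),\qquad\Lambda=\Big(\frac{ea^2}{\theta\gamma^2}\Big)^4,\qquad b(\lambda)=\frac{1-e^{-2\gamma}}{1-e^{-\gamma}/\Phi(\lambda)} .$$
The weight $b$ is bounded and analytic outside $\Omega$, and $b(0)=1$.

**Lemma 3.2.** *On $\Gamma$,*
$$1+\frac{|\lambda|}{d}\le\Lambda,\qquad1+\frac{|\lambda|}{\delta(\lambda)}\le\Lambda,\qquad\frac{|d\lambda|}{|\lambda|}\le\frac{16\,d\varphi}{\theta\gamma},\qquad|b(\lambda)|\le\frac{7\gamma}{a}.$$

*Proof.* Put $\lambda(s)=\Phi^{-1}(e^s)$. If $0<\mathrm{Re}\,s\le\pi$, this function is univalent in the disc of radius $\mathrm{Re}\,s$ about $s$, and it omits $\Omega$. Koebe's one-quarter theorem gives
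$$|\lambda'(s)|\le4\,\delta(\lambda(s))/\mathrm{Re}\,s. \tag{3.1}$$
Consider the polygon with vertices $\gamma,\ a,\ a+i\varphi,\ \theta\gamma+i\varphi$. Along it,
$$\int\frac{|ds|}{\mathrm{Re}\,s}\le\log\frac a\gamma+1+\log\frac a{\theta\gamma}.$$
Its image therefore joins $0$ to the given point of $\Gamma$ and satisfies $\int|d\lambda|/\delta\le\log\Lambda$. Since $\delta$ is 1-Lipschitz, any arc from $\lambda_1$ to $\lambda_2$ satisfies
$$\int\frac{|d\lambda|}{\delta}\ge\log\Big(1+\frac{|\lambda_1-\lambda_2|}{\delta(\lambda_1)}\Big).$$
Applying this from each end proves the first two inequalities.

For $|\lambda|<d$, Harnack's inequality gives $g(\lambda)\ge\gamma(d-|\lambda|)/(d+|\lambda|)$. Hence $|\lambda|\ge d/3$ on $\Gamma$, and so $\delta(\lambda)\le d+|\lambda|\le4|\lambda|$. With (3.1) this proves the third inequality.

Finally, let $x=(1+\theta)\gamma\in[\gamma,3/2]$. Then
$$|1-e^{-x-i\varphi}|^2=(1-e^{-x})^2+4e^{-x}\sin^2\frac\varphi2\ \ge\ \frac{\gamma^2}4+\frac{4e^{-3/2}}{\pi^2}\varphi^2\ \ge\ (0.3\,a)^2 .$$
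Since $1-e^{-2\gamma}\le2\gamma$, the fourth inequality follows. ∎

**Theorem 3.1.** *Let the nonsingular matrix $J$, real or complex, satisfy Condition R with $0\notin\Omega$ and $\gamma\le1$. Let $d\|J^{-1}\|\le\tau$ and $0<\theta\le1/2$. For every $k\ge0$ there is a residual polynomial $q$ of degree at most $k$ with*
$$\|q(J)\|\le(cK^2\theta^{-8})^{r+1}\,(1+\tau)^r\,e^{-(1-\theta)\gamma k}. \tag{3.2}$$
*The same conclusion holds for every matrix $\tilde J$ with*
$$\|\tilde J-J\|\le\min\Big(\frac1{2\|J^{-1}\|},\ \frac{\mathrm{dist}(\Gamma,\Omega)}{2K}\Big).$$

*Proof.* We shall use the resolvent bound only on and outside $\Gamma$. There it holds for $\tilde J$ with constant $2K$, if the change in the leading block is added to $A$. Also $d\|\tilde J^{-1}\|\le2\tau$. Doubling $K$ and $\tau$ changes only $c$, so it suffices to treat $J$.

Put $Y=\mathrm{diag}(A^{-1},0)$ and $X=J^{-1}-Y=J^{-1}(I-JY)$. The first $n$ rows of $I-JY$ form the matrix $(-EA^{-1},\,0)$, and there are $m$ other rows. Thus
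$$\mathrm{rank}\,X\le r,\qquad d\|X\|\le\tau+K\le K(1+\tau).$$
On and outside $\Gamma$, define
$$U(\lambda)=(I-\lambda Y)^{-1}=I+\lambda\,\mathrm{diag}\big((A-\lambda I)^{-1},0\big),\qquad W(\lambda)=\lambda U(\lambda)X .$$
Then $I-\lambda J^{-1}=(I-\lambda Y)(I-W)$. The function
$$D(\lambda)=\det(I-W)=\frac{\det(I-\lambda J^{-1})}{\det(I-\lambda A^{-1})}$$
satisfies $D(0)=1$ and $D(\lambda)=O(|\lambda|^m)$ at infinity. Moreover,
$$D(\lambda)(I-\lambda J^{-1})^{-1}=\mathrm{adj}(I-W)\,U$$
has no finite poles on or outside $\Gamma$.

On $\Gamma$, Lemma 3.2 gives $\|U\|\le K\Lambda$ and $1+\|W\|\le K^2(1+\tau)\Lambda^2$. By Lemma 3.1,
$$\|\mathrm{adj}(I-W)\,U\|\le K\big(2K^2(1+\tau)\big)^r\Lambda^{2r+1}. \tag{3.3}$$

Now let
$$H(\lambda)=D(\lambda)\,b(\lambda)^{16r+10}\Big(\frac{\Phi(\lambda)}{\Phi(0)}\Big)^{k-m}.$$
Then $H(0)=1$, and near infinity $H$ has an expansion $\sum_{j\le k}h_j\lambda^j$. We take
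$$q(\lambda)=1+\sum_{j=1}^kh_j\lambda^j .$$
For large $\lambda$ we have $(I-\lambda J^{-1})^{-1}=-\sum_{j\ge1}\lambda^{-j}J^j$. The integral of $H(\lambda)(I-\lambda J^{-1})^{-1}/(2\pi i\lambda)$ over a large circle therefore equals $I-q(J)$. Shrinking the circle to $\Gamma$ crosses only the pole at $0$, which contributes $I$. Hence
$$q(J)=-\frac1{2\pi i}\oint_\Gamma H(\lambda)(I-\lambda J^{-1})^{-1}\frac{d\lambda}\lambda .$$

On $\Gamma$ we have $\Lambda|b|^8\le c\theta^{-4}$ and $|\Phi/\Phi(0)|^{k-m}\le e^me^{-(1-\theta)\gamma k}$. Thus $16r+8$ of the factors $b$ absorb the factor $\Lambda^{2r+1}$ in (3.3), at the price of $(c\theta^{-4})^{2r+1}$. The remaining two give
$$\oint_\Gamma|b|^2\frac{|d\lambda|}{|\lambda|}\le\frac c\theta\int_{-\pi}^\pi\frac{\gamma}{a^2}\,d\varphi\le\frac{4c}\theta .$$
Collecting these estimates proves (3.2). ∎

By (3.2), GMRES reduces the residual by a factor $\eta$ within $T\log(1/\eta)+T_0$ steps, where
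$$T=\frac1{(1-\theta)\gamma},\qquad T_0=1+T\Big(r\log(1+\tau)+(r+1)\log(cK^2\theta^{-8})\Big). \tag{3.4}$$
The passage to the nonlinear problem follows the usual analysis of Newton–GMRES [15].

**Theorem 3.2.** *Let $F_z$ be Lipschitz with constant $M$ on a ball about $z^*$. Suppose that, for every real matrix in a ball about $J$ and every $0<\eta\le1/2$, GMRES reduces any residual by the factor $\eta$ within $T\log(1/\eta)+T_0$ steps. Then, for $z_0$ in a neighbourhood of $z^*$, Algorithm NG stops after*
$$\nu\le1+5\log\big(1+\log(1/\epsilon)\big)$$
*Newton steps and at most*
$$T\log(1/\epsilon)+\nu\,(T+T_0+1)+1$$
*calls. The neighbourhood depends only on $M$, $\|J\|$, $\|J^{-1}\|$ and the radii of the two balls. If also $\|F(z_0)\|\le\epsilon^2/4$, then $\nu\le1$.*

*Proof.* Choose a ball about $z^*$ on which $\|z-z^*\|\le2\|J^{-1}\|\|F(z)\|$. By restricting $z_0$ we can make $f_0$ as small as we please. Suppose that $z_i$ lies in this ball and that $\epsilon f_0<f_i\le f_0\le1/16$. Then $\eta_i\le1/2$.

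The $j$-th difference quotient equals $F_z(z_i)v_j+\Delta_j$, with $\|\Delta_j\|\le Mf_i/(2j)$. Since the $v_j$ are orthonormal, Step 3 is exact GMRES for
$$\tilde J=F_z(z_i)+\sum_j\Delta_jv_j^T,\qquad\|\tilde J-F_z(z_i)\|\le Mf_i .$$
For small $f_0$ the hypothesis applies to $\tilde J$, and $\|\tilde J^{-1}\|\le2\|J^{-1}\|$. Hence $\|s\|\le4\|J^{-1}\|f_i$, and $z_{i+1}$ stays in the ball. Moreover, for small $f_0$,
$$f_{i+1}\le\eta_if_i+Mf_i\|s\|+\tfrac12M\|s\|^2\le2\eta_if_i\le f_i ,$$
because $\eta_i\ge\sqrt{f_i}$. This continues the induction.

If $\eta_i=\epsilon f_0/(2f_i)$, the step is the last one. This happens for $i=0$ when $f_0\le\epsilon^2/4$. Otherwise $f_{i+1}\le2f_i^{3/2}\le f_i^{5/4}$. Therefore $\epsilon f_0<f_0^{(5/4)^{\nu-1}}$, which gives the bound on $\nu$.

We have $1/\eta_i\le2f_i/f_{i+1}$ before the last step, and $1/\eta_i\le2f_i/(\epsilon f_0)$ in the last step. Thus $\sum_i\log(1/\eta_i)\le\log(1/\epsilon)+\nu\log2$, and the count of calls follows. ∎

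With (3.4), the coefficient of $\log(1/\epsilon)$ is independent of $m$, of $p$ and of the strength of the coupling.

## 4. Optimality

In this section $\Omega$ is symmetric about the real axis, $0\notin\Omega$, $\gamma\le1$ and $\rho=e^{-\gamma}$. A *deterministic method* chooses each point at which it calls $F$, and its final output, as arbitrary functions of the earlier answers. It knows $n$, $m$, $\Omega$, $\tau$ and $\epsilon$.

We cannot simply add up lower bounds for $m+1$ separate solves. A method may change $t$ in every call, so that one sequence of calls works on many directions at once. We therefore follow an $m$-dimensional volume, which each call reduces by exactly the factor $\rho$.

Let $\mathcal H$ be the real Hilbert space of square integrable functions $x(\xi)=\sum_{k\in\mathbb Z}x_k\xi^k$ on the unit circle with coefficients $x_k\in R^m$. The inner product $\langle x,y\rangle$ is the mean of $\mathrm{Re}(x^*y)$. Let $H^2$ be the subspace on which $x_k=0$ for $k<0$. We identify $R^m$ with the constant functions.

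Put $\beta(\xi)=(\rho-\xi)/(1-\rho\xi)$ and $\psi(\xi)=\Phi^{-1}(1/\beta(\xi))$. Then $\psi$ maps the unit disc conformally onto the exterior of $\Omega$, with $\psi(0)=0$ and $\psi(\rho)=\infty$. The function $\psi\beta/\xi$ is bounded and analytic, and by symmetry its Taylor coefficients are real. Almost all boundary values of $\psi$ lie in $\Omega$, so $|\psi|\ge d$ on the circle.

Our model for $u-S(u,t)$ is $\psi\cdot(x-t)$. The next lemma describes what a method can learn from it. The proof uses the elementary matrix factors of Potapov [20].

**Lemma 4.1.** *Put $V_0=\xi H^2$ and $M_0=I$. As $x_j\in V_j$ and $t_j\in R^m$ are given for $j=0,1,\dots$, one can choose closed subspaces $V_{j+1}\supset V_j$ and real matrices $M_{j+1}$ so that $\psi\,(x_j-t_j)\in V_{j+1}$ and, for all $t\in R^m$,*
$$\mathrm{dist}(t,V_j)=\|M_jt\|,\qquad\rho\|M_jt\|\le\|M_{j+1}t\|\le\|M_jt\|,\qquad\det M_j=\rho^j .$$

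*Proof.* We take $V_j=\xi\Theta_j^{-1}H^2$ and $M_j=\Theta_j(0)$, with $\Theta_0=I$. Each $\Theta_j$ will be a real rational matrix function, analytic in the disc and unitary on the circle.

Given $x_j$ and $t_j$, the function $h=(\psi\beta/\xi)\,\Theta_j(x_j-t_j)$ lies in $H^2$. Let $P$ be an orthogonal projection of rank one in $R^m$ with $Ph(\rho)=h(\rho)$, and set
$$\Theta_{j+1}=(I-P+\beta P)\,\Theta_j .$$
Since $(I-P)h$ vanishes at $\rho$,
$$\Theta_{j+1}\,\psi\,(x_j-t_j)=\xi\big(\beta^{-1}(I-P)h+Ph\big)\in\xi H^2 .$$
Thus $\psi\,(x_j-t_j)\in V_{j+1}$. Also $V_j\subset V_{j+1}$, because the new factor is bounded and analytic.

Finally, $\mathrm{dist}(t,V_j)=\mathrm{dist}(\Theta_jt,\xi H^2)=\|\Theta_j(0)t\|$ and $M_{j+1}=(I-P+\rho P)M_j$. These give the remaining assertions. ∎

To turn the volume into a lower bound, we choose the $m$ equations $N=0$ one at a time. Whenever the method has nearly solved $G=0$ along some direction of $t$, we fix the next equation. Each of the first $m-1$ equations excludes that direction from the solution. Choosing the coordinates in $R^n$ as the method runs is the standard device of [18].

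**Theorem 4.1.** *Let $m\ge1$, $\tau\ge7$ and $0<\epsilon\le1/2$. Let $Q\ge0$ be an integer with*
$$\gamma Q\le\log\frac1{4\epsilon}+m\log\frac\tau7 . \tag{4.1}$$
*There is an $n$, depending only on $m$ and $Q$, with the following property. For every deterministic method making at most $Q$ calls, there is a real affine $F$ such that*

1. *$I-S_u$ is normal with spectrum in $\Omega$;*
2. *$d\|J^{-1}\|\le\tau$ and $\|J\|\le2\max_{\lambda\in\Omega}|\lambda|$;*
3. *the output $\hat z$ satisfies $\|F(\hat z)\|>\epsilon\|F(0)\|$.*

*Proof.* We may assume that exactly $Q$ calls are made. Put $\alpha=7/\tau\le1$. Since $\Omega$ is connected and symmetric, it contains a real number $\lambda_0$. We first work with $u=(x,v)\in\mathcal H\oplus R^{Q+1}$ and
$$u-S(u,t)=\big(\psi\,(x-t),\ \lambda_0v\big),\qquad N(u,t)=d\,\big(\langle x,y_i\rangle\big)_{i=1}^m-d\,e_m . \tag{4.2}$$
Here $e_m$ is the $m$-th unit vector, and the $y_i\in\mathcal H$ are chosen during the run. Note that $\|F(0)\|=d$.

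*Choice of the equations.* Suppose that $j$ calls have been answered. Suppose also that $y_1,\dots,y_i$ have been fixed, together with orthonormal vectors $w_1,\dots,w_i\in R^m$ spanning a space $U_i$. Let $Rt$ be the component of the constant function $t$ orthogonal to $V_j+U_i$. By Lemma 4.1,
$$\|Rt\|=\min_{w\in U_i}\|M_j(t-w)\|. \tag{4.3}$$
For $i<m$, let $s$ be the minimum of $\|Rt\|$ over unit vectors $t\perp U_i$. To *fix the next equation* means to choose a minimizer $w_{i+1}$ and to set
$$s_{i+1}=s,\qquad y_{i+1}=Rw_{i+1}/s .$$
Before each call we fix equations as long as $i<m$ and $s\le\alpha$. After the last call we fix all that remain.

Since $w_{i+1}$ is a singular vector of $R$ on $U_i^\perp$, we have $Rt\perp y_{i+1}$ for $t\perp U_{i+1}$. Fixing an equation therefore leaves $R$ unchanged on $U_{i+1}^\perp$, and it does not decrease $s$. Initially $s=1$. While $i<m$, a call is made only when $s>\alpha$, and by (4.3) it multiplies $s$ by at least $\rho$. Hence every $s_i$ is at least $\rho\alpha$.

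The vector $y_{i+1}$ lies in $V_j+U_{i+1}$ and is orthogonal to $V_j+U_i$. It follows that the $y_i$ are orthonormal and that
$$\langle t,y_i\rangle=s_i\,w_i^Tt\quad(t\in R^m),\qquad s_i\ge\rho\alpha. \tag{4.4}$$

*The answers.* After $j$ calls we keep a linear isometry $\iota$, defined on the span in $R^n$ of the $u$-parts of all queries and answers so far. Its range lies in $V_j\oplus R^j$, where $R^j$ is spanned by the first $j$ unit vectors of $R^{Q+1}$.

Let $(u,t_j)$ be the next query. If $u$ is outside the domain of $\iota$, extend $\iota$ by sending the normalized new component of $u$ to the unit vector with index $j+1$. Then $\iota u=(x_j,v)$ with $x_j\in V_j$, and Lemma 4.1 gives $V_{j+1}$.

If $(\psi(x_j-t_j),\lambda_0v)$ is outside the range of $\iota$, extend $\iota$ by one more dimension to include it. This is possible when $n\ge2Q+1$. We answer with its preimage, and with the value of $N$ from (4.2), using $\langle x_j,y_i\rangle=0$ for each $y_i$ not yet fixed. That value is correct, since such a $y_i$ will be orthogonal to $V_j$.

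The output is treated as one more query, which is not answered. It gives $x_Q\in V_Q$ and $t_Q\in R^m$.

*The residual.* If $y_m$ is fixed after the last call, then $\langle x_Q,y_m\rangle=0$ and $\|F(\hat z)\|\ge d>\epsilon d$.

Otherwise $s_i\le\alpha$ for all $i$. Put $\mu_i=\mathrm{dist}(M_Qw_i,M_QU_{i-1})$. By (4.3) and Lemma 4.1, $\mu_i\le s_i$ and $\prod_i\mu_i=\det M_Q=\rho^Q$. Hence
$$\mu_m\ge\rho^Q\alpha^{1-m}.$$
Suppose that $\|F(\hat z)\|\le\epsilon d$. Since $|\psi|\ge d$,
$$\|x_Q-t_Q\|^2+\big(\langle x_Q,y_m\rangle-1\big)^2\le\epsilon^2 .$$
Thus $\langle t_Q,y_m\rangle\ge1-\sqrt2\,\epsilon>1/4$, and (4.4) gives $w_m^Tt_Q>1/(4\alpha)$. Therefore
$$\epsilon\ge\|x_Q-t_Q\|\ge\|M_Qt_Q\|\ge\mu_m\,w_m^Tt_Q>\frac{\rho^Q}{4\alpha^m},$$
which contradicts (4.1).

*Reduction to finite dimension.* The run involves $\ell=2(Q+1+m)$ functions: the $x_j$ and $\psi(x_j-t_j)$ for $0\le j\le Q$, the $y_i$, and the $m$ constant unit vectors. Choose representatives for which the products with $\psi$ are pointwise products.

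The mean of an integrable vector function lies in the convex hull of its values on any set of full measure. By Carathéodory's theorem, there is therefore a probability measure $\mu$ with at most $\ell^2+1$ atoms that gives these functions the same inner products. We may require that $\psi\in\Omega$ at each atom.

In (4.2), replace $\mathcal H$ by $L^2(\mu;\mathbb C^m)$, regarded as a real space. Enlarge the space of $v$ so that the total dimension is $n=2m(\ell^2+1)+Q+1$. Then $\iota$ is still an isometry, and it extends to an orthogonal map on all of $R^n$. In these coordinates (4.2) is a real affine system which reproduces every answer and the norm of the final residual. Its leading block is normal. The eigenvalues are $\lambda_0$, the values of $\psi$ at the atoms, and their conjugates, all of which lie in $\Omega$.

*The norms.* With $\omega=\max_\Omega|\lambda|$, the two block rows of $J$ have norms at most $\sqrt2\,\omega$ and $d\le\omega$. Hence $\|J\|\le2\omega$.

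To solve $J(u,t)=(f,h)$, let $u'=(I-S_u)^{-1}f$, so that $\|u'\|\le\|f\|/d$. Then $u=u'+(t,0)$, and (4.4) determines $t$ with $\|t\|\le(\|f\|+\|h\|)/(d\rho\alpha)$. Consequently
$$d\|J^{-1}\|\le1+\frac2{\rho\alpha}\le\frac{1+2e}\alpha\le\tau .$$
This completes the proof. ∎

Let $Q^*$ be the least number of calls with which a deterministic method can guarantee $\|F(\hat z)\|\le\epsilon\|F(0)\|$. The guarantee is required for every $n$ and every real affine $F$ that satisfies $d\|J^{-1}\|\le\tau$ and Condition R with $p=0$.

**Theorem 4.2.** *Let $\Omega$ be as in this section, and let $K\ge1$, $m\ge1$, $\tau\ge7$ and $0<\epsilon\le1/2$. Put $L=\log(1/\epsilon)+m\log\tau$. Then*
$$L-4m\ \le\ \gamma Q^*\ \le\ L+c\,m\log\big(K(2+L/m)\big).$$
*GMRES achieves the upper bound. So does Algorithm NG for nonlinear $F$ with Lipschitz Jacobian, if $J$ satisfies the same hypotheses and $z_0$ is close enough to $z^*$, depending on $\epsilon$.*

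*Proof.* The lower bound follows from Theorem 4.1, since $\log4+m\log7\le4m$. For the upper bound take $\theta=1/(2+L/m)$ in (3.4), and note that $L/(1-\theta)\le L+2m$. The last statement is the case $\nu\le1$ of Theorem 3.2. ∎

Affine problems can be rescaled, so the lower bound applies however close the starting point is to the solution.

The method of [6] also uses $N_u$ and $N_t$. When $\Omega=\{|\lambda-1|\le\rho\}$ with $\rho\ge1/2$, the lower bound survives even complete knowledge of $N$. To see this, add unknowns $w\in R^m$ to the system of Theorem 4.1 and put
$$\hat S(u,w,t)=\big(S(u,t),\,N_uu\big),\qquad\hat N=w-d\,e_m .$$
Now $\hat N$ is known in advance, and one call of $F$ simulates one call of $\hat F$. Since $\|S_u\|\le\rho$ and $\|N_u\|=d\le\rho$, the $j$-th power of the derivative of $\hat S$ in $(u,w)$ has norm at most $\sqrt2\rho^j$. Eliminating $w$ gives
$$\|F(u,t)\|\le\sqrt2\,\|\hat F(u,w,t)\|,\qquad\|\hat J^{-1}\|\le\sqrt2\,\|J^{-1}\|+1 .$$
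The lower bound therefore persists with $K=\sqrt2$, after changing $\epsilon$ and $\tau$ by factors of at most 2.

## 5. Arclength Continuation

At a turning point $I-S_u$ is singular. If the zero eigenvalue is well separated from the others, it can be absorbed in $E$ and Theorem 3.1 applies. We now remove the need for such a gap by allowing $0\in\Omega$. The idea is to approximate the resolvent at nearby points outside $\Omega$ and to extrapolate to the origin.

**Theorem 5.1.** *Let the nonsingular matrix $J$ satisfy Condition R. Suppose that there is a $\zeta\notin\Omega$ with*
$$0<|\zeta|\le\delta(\zeta)\le\frac1{10\|J^{-1}\|},\qquad g(\zeta)\le\frac13 .$$
*Then for $0<\epsilon\le1/2$ there is a residual polynomial $q$ with $\|q(J)\|\le\epsilon$ and*
$$\deg q\le\frac c{g(\zeta)}\Big((r+1)\log(2K)+\log\frac1\epsilon\Big).$$
*The same holds for every $\tilde J$ in a ball about $J$ whose radius depends only on $\Omega$, $\zeta$, $K$ and $\|J^{-1}\|$.*

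*Proof.* Let $s=\lceil\log_2(2/\epsilon)\rceil$, and let $\zeta_1,\dots,\zeta_s$ be the zeros of
$$\chi(\lambda)=(\lambda-\zeta)^s-(\zeta/2)^s .$$
They lie at distance $|\zeta|/2\le\delta(\zeta)/2$ from $\zeta$. By Harnack's inequality, $g(\zeta)/3\le g(\zeta_j)\le1$. Also $\|(J-\zeta_jI)^{-1}\|\le2\|J^{-1}\|$, and so $\delta(\zeta_j)\|(J-\zeta_jI)^{-1}\|\le1$.

Apply Theorem 3.1 to $J-\zeta_jI$ and $\Omega-\zeta_j$, with $\theta=1/2$. For $\tilde J$ near $J$ we obtain polynomials $q_j$ of degree at most $k$ with
$$q_j(\zeta_j)=1,\qquad\|q_j(\tilde J)\|\le(cK^2)^{r+1}e^{-g(\zeta)k/6}.$$
The admissible radius for $\tilde J$ is bounded below independently of $s$, because all the contours lie in $\{g\ge g(\zeta)/6\}$. We may also assume $\|\tilde J^{-1}\|\le2\|J^{-1}\|$, so that $|\zeta_j|\,\|\tilde J^{-1}\|\le1/3$.

Partial fractions give
$$1-\frac{\chi(0)}{\chi(\lambda)}=\sum_j\frac{c_j\lambda}{\lambda-\zeta_j},\qquad c_j=-\frac{\chi(0)}{\zeta_j\chi'(\zeta_j)} .$$
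Here $|\chi(0)|\le2|\zeta|^s$, $|\zeta_j|\ge|\zeta|/2$ and $|\chi'(\zeta_j)|=s(|\zeta|/2)^{s-1}$. Hence $\sum_j|c_j|\le2^{s+1}$. Define
$$q(\lambda)=1-\sum_jc_j\lambda\,\frac{1-q_j(\lambda)}{\lambda-\zeta_j}=\frac{\chi(0)}{\chi(\lambda)}+\sum_j\frac{c_j\lambda\,q_j(\lambda)}{\lambda-\zeta_j}.$$
The first expression shows that $q$ is a residual polynomial of degree at most $k$. In the second we use $\|\zeta_j(\tilde J-\zeta_jI)^{-1}\|\le1/2$ and $\|\tilde J(\tilde J-\zeta_jI)^{-1}\|\le3/2$. This gives
$$\|q(\tilde J)\|\le2^{-s}+3\cdot2^s\max_j\|q_j(\tilde J)\| .$$
It remains to choose $k$ so that the maximum is at most $\epsilon^2/24$. ∎

**Theorem 5.2.** *Let $J$ be real and nonsingular, let $\|J\|\|J^{-1}\|\le\kappa$, and let $0<\epsilon\le1/2$. GMRES reduces any residual by the factor $\epsilon$ within the following numbers of steps:*

1. *$c\,\kappa\,(p+\log(1/\epsilon))$, if $J+J^T$ has at most $p$ negative eigenvalues.*
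2. *$c\sqrt\kappa\,(m+p+\log(1/\epsilon))$, if the leading block is symmetric with at most $p$ negative eigenvalues.*
3. *$c\,\kappa\,(m+\log(1/\epsilon))$, if the leading block is symmetric.*
4. *$c\,(1+\|J^{-1}\|)(m+p+\log(1/\epsilon))$, if at most $p$ singular values of $S_u$ exceed 1.*

*These bounds also hold in a ball about $J$. For $\kappa\ge140$, $\epsilon\le1/8$ and unrestricted dimension, bound 1 with $p\ge1$ and bound 2 with $m\ge1$, $p=0$ are optimal up to the constant among deterministic methods that use only products with $J$.*

*Proof.* In the first three cases scale so that $\|J\|=1$. Let $c_0\le1/10$ be an absolute constant small enough that $g(\zeta)\le1/3$ below. We apply Theorem 5.1 with $K=1$. In each case $\delta(\zeta)=|\zeta|$.

1. Regard all of $J$ as the leading block. Let $E$ be the negative spectral part of $(J+J^T)/2$. The numerical range of $A=J-E$ lies in the rectangle $\Omega=[0,1]+i[-1,1]$. Take $\zeta=-c_0/\kappa$. By reflection, $\Phi$ extends conformally across the left side of the rectangle near $0$, so $g(\zeta)\ge c|\zeta|$.
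2. Let $E$ be the negative spectral part of the leading block. Take $\Omega=[0,1]$ and $\zeta=-c_0/\kappa$. Then $g(\zeta)=2\,\mathrm{arsinh}\sqrt{|\zeta|}$.
3. Take $E=0$, $\Omega=[-1,1]$ and $\zeta=ic_0/\kappa$. Then $g(\zeta)=\mathrm{arsinh}|\zeta|$.
4. Here $S_u$ is a matrix of norm at most 1 plus a matrix of rank at most $p$. Take $\Omega=\{|\lambda-1|\le1\}$ and $\zeta=-1/(10+10\|J^{-1}\|)$. Then $g(\zeta)=\log(1+|\zeta|)$.

For optimality use Theorem 4.1 with $\tau=14$. When $\epsilon\le1/8$, it shows that $c(m+\log(1/\epsilon))/\gamma$ products are necessary.

For bound 1, take a border of width $p$ and the disc $\Omega=\{|\lambda-1|\le1-56/\kappa\}$. The condition number is at most $\kappa$, and $\gamma\le112/\kappa$. The leading block has positive definite symmetric part, so $J+J^T$ has at most $p$ negative eigenvalues.

For bound 2, take $\Omega=[d,1]$ with $d=28/\kappa$. The leading block is symmetric positive definite and the condition number is at most $\kappa$. Moreover $\gamma=\log\frac{1+\sqrt d}{1-\sqrt d}\le\min(1,c/\sqrt\kappa)$. ∎

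We finally return to path following, where $m=1$. For both continuation conditions studied in [6], the gradient of $N$ is a unit vector. Let $\vartheta<\pi/2$ be its angle with the tangent line of the solution curve at $z^*$. Let $\sigma>0$ be the smallest singular value of the $n\times(n+1)$ matrix $(I-S_u,\,-S_t)$. This number remains positive at a simple turning point.

**Theorem 5.3.** *In this setting, let $F_z$ be Lipschitz near $z^*$, and let at most $p$ singular values of $S_u$ exceed 1. Then Algorithm NG, started near $z^*$, stops after at most*
$$c\,\frac{1+1/\sigma}{\cos\vartheta}\Big(\nu\,(p+1)+\log\frac1\epsilon\Big)+1$$
*calls, with $\nu$ as in Theorem 3.2.*

*Proof.* We estimate $\|J^{-1}\|$ (compare [10]). Let $\dot z$ be the unit tangent with $N_z\dot z=\cos\vartheta$. The solution of $Jz=(f,h)$ is
$$z=z'+\frac{h-N_zz'}{\cos\vartheta}\,\dot z,$$
where $z'\perp\dot z$ and $\|z'\|\le\|f\|/\sigma$. Since $|N_zz'|\le\|z'\|\sin\vartheta$, we obtain $\|J^{-1}\|\le(1+1/\sigma)/\cos\vartheta$. Now combine bound 4 of Theorem 5.2 with Theorem 3.2. ∎

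This result requires neither that $S_u$ be normal nor that $S$ converge for $G$.

## 6. Concluding Remarks

Under Condition R, the local cost of adding $m$ equations to a solver is additive. The cost per digit of accuracy stays asymptotically the same, and the extra equations require about $m\log\tau/\gamma$ further calls. A standard method achieves this without knowing the structure of the solver. By Theorem 4.2, no deterministic method lowers the leading term in the worst case.

Theorem 5.2 also measures the cost of working without transposes. With products by both $J$ and $J^T$, the order $\kappa\log(1/\epsilon)$ is sufficient and necessary. With products by $J$ alone, even perfectly conditioned systems may require a number of products proportional to the dimension [9]. The number of negative eigenvalues of $J+J^T$ governs the passage between these two regimes.

Our results are local, assume exact arithmetic, and count calls rather than storage or orthogonalization work. We have not tried to make the absolute constants small. We have not proved the lower bound for randomized methods, and we have not determined the leading term when $\Omega$ is disconnected or $\gamma>1$.
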